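\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\TT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cle}{\sqsubseteq}
\newcommand{\sX}{\mathsf X}
\newcommand{\sZ}{\mathsf Z}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title{Facial Reduction Finds the Coherent Closure in One Step:\\
Singularity Degree and Conditioning of\\ Doubly Nonnegative Graph Matching}
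\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the doubly nonnegative, DNN, relaxation of the quadratic assignment problem, QAP, and ask whether facial reduction can discover the coherent configuration that symmetry reduction takes as input. We show that it can, in a single step. If a symmetric matrix is matched with itself, or with any matrix that Weisfeiler--Leman refinement does not distinguish from it, then the relaxation satisfies strict complementarity, and one exposing vector displays the entire coherent closure. Thus the optimal set has singularity degree one, although refinement can need $\Omega(n)$ rounds.

The rounds reappear in the conditioning. Over graphs on $n$ vertices, the smallest positive optimal value and the worst margin of strict complementarity both lie between $n^{-O(n)}$ and $2^{-\Omega(n)}$. The one-step property does not extend to the general QAP: we give instances with zero-one data and optimal value zero whose optimal set has singularity degree at least $n/4-3$.
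\end{abstract}

\tableofcontents

\section{Introduction}

We study the relation between facial reduction, FR, and symmetry reduction, SR, for the DNN relaxation of the QAP. Facial reduction \cite{BW} restores strict feasibility by means of exposing vectors. The least number of steps that it needs is the singularity degree $d$, which yields an error bound with exponent $2^{-d}$ \cite{Sturm}. Symmetry reduction restricts the variable to a matrix algebra that contains the data, typically the span of a coherent configuration.

Hu, Sotirov and Wolkowicz \cite{HSW} combine the two reductions, treating the exposing vector and the coherent configuration as separate inputs. Their exposing vector for the QAP can be rewritten as
\begin{equation}\label{eq:W}
W=I\otimes nJ+J\otimes(nI-2J)=(J\otimes I-I\otimes J)^2,
\end{equation}
where $J$ is the matrix of ones. Hence the null space of $W$ is the commutant of the trivial coherent configuration $\{I,J-I\}$. This suggests that the two inputs are closely related. Suppose that we match a matrix $A$ with itself and apply FR to the optimal set. \emph{Does FR find the coherent configuration generated by $A$, in how many steps, and at what precision?}

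This configuration, the coherent closure, is usually computed by two-dimensional Weisfeiler--Leman, WL, refinement \cite{WL}. Related refinements are used for SR in \cite{PP,BdK}. The number of rounds can be $\Omega(n)$ \cite{Furer}. It is $O(n\log n)$ by \cite{LPS}, and $O(n)$ by a recent result of D\"oring and Neuen \cite{DN}.

The closest earlier work is that of Man\v{c}inska, Roberson and Varvitsiotis \cite{MRV}. They prove that the DNN relaxation of graph isomorphism is feasible exactly when WL does not distinguish the two graphs; see \cite{AF,RS} for higher levels of the Lasserre hierarchy. The primal solution that we use is theirs, as is the idea that semidefiniteness controls matrix products while nonnegativity controls Hadamard products. Their result concerns exact feasibility. It does not bound the singularity degree, nor say how close an infeasible instance can be to a feasible one. The general bound on the singularity degree of a DNN program is the order of its matrix variable \cite{LMT}, which is $n^2$ here.

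\medskip
We prove three results.
\begin{enumerate}
\item Every matching instance with optimal value zero satisfies strict complementarity. One FR step exposes the coherent closure, and the error bound has exponent $1/2$ for every $n$ (Theorem~\ref{thm:main}).
\item For graphs, a positive optimal value is at least $n^{-O(n)}$, and it can be as small as $2^{-\Omega(n)}$. The same bounds hold for the margin of strict complementarity (Theorem~\ref{thm:cond}). So $O(n\log n)$ digits of the optimal value suffice to decide whether it is zero, and $\Omega(n)$ digits can be necessary.
\item For general QAP instances with zero-one data and optimal value zero, the singularity degree can be linear in $n$. A point of doubly exponentially small cost can then be at distance $\Omega(1/n)$ from the optimal set (Theorem~\ref{thm:general}).
\end{enumerate}
The third result complements Hu's Shor and RLT relaxations of large singularity degree \cite{Hu1,Hu2}, which have no nonnegativity constraints on the lifted entries.

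\subsection{Outline}
Section~\ref{sec:back} gives the background on the relaxation, FR and WL refinement. In Section~\ref{sec:one} we construct the exposing vector. Section~\ref{sec:cond} treats the conditioning, and Section~\ref{sec:general} the general QAP. We conclude in Section~\ref{sec:concl}.

\section{Background}\label{sec:back}

\subsection{The DNN relaxation}
Let $n\ge2$. We use the trace inner product and the Frobenius norm, and $\circ$ is the Hadamard product. Matrices of order $n^2$ are indexed by pairs $ia$, where $i$ is a facility and $a$ is a location. Thus
\[
\vc(X)_{ia}=X_{ia},\qquad (M\otimes N)_{ia,jb}=M_{ij}N_{ab},\qquad (M\otimes N)\vc(X)=\vc(MXN^T).
\]
Let $G=I\otimes(J-I)+(J-I)\otimes I$. Its support consists of the \emph{gangster} positions. Let $\LL$ be the affine space of symmetric matrices $Y$ with
\[
\ip JY=n^2,\qquad \ip GY=0,\qquad \sum_aY_{ia,ia}=1\ \ \forall i,\qquad \sum_iY_{ia,ia}=1\ \ \forall a.
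\]
The feasible set of the relaxation of Povh and Rendl \cite{PR}, which is the one used in \cite{HSW}, is the compact set
\[
\FF=\{Y\in\LL \mid Y\succeq0,\ Y\ge0\}.
\]
For $M,N\in\R^{n\times n}$ put
\[
f_{M,N}(Y)=\|M\|^2+\|N\|^2-2\ip{M\otimes N}Y.
\]
At the lift $\vc(X)\vc(X)^T$ of a permutation matrix $X$, this equals $\|MX-XN\|^2$. The \emph{matching instance} for real symmetric matrices $A,B$ is
\[
p^*(A,B)=\min\{f_{A,B}(Y)\mid Y\in\FF\}.
\]
Graphs are simple and undirected, and we identify them with their adjacency matrices.

\subsection{Facial reduction and singularity degree}
As in the reduced programs of \cite{HSW}, we split the DNN constraint. That is, we require $(Y,Y)$ to lie in the product of the semidefinite cone and the cone of symmetric nonnegative matrices. A face of this product is given by a subspace $\mathcal V$ that contains the range and a symmetric set $\mathcal E$ of positions that contains the support.

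Let $g$ be an affine objective with minimum $p^*$ on $\FF$ and optimal set $\FF^*$. An \emph{FR step} from $(\mathcal V,\mathcal E)$ uses symmetric matrices $W_S,W_N$ such that $W_S$ is positive semidefinite on $\mathcal V$, $W_N$ is nonnegative on $\mathcal E$, and
\[
\ip{W_S+W_N}Y=0\quad\text{for all }Y\in\LL\text{ with }g(Y)=p^*.
\]
It replaces $\mathcal V$ by $\{v\in\mathcal V\mid v^TW_Sv=0\}$, and $\mathcal E$ by $\mathcal E\setminus\supp W_N$. The \emph{singularity degree of the optimal set} is the least number of steps that lead from the whole cone to the minimal face containing $\FF^*$. It is at least one, because the gangster entries vanish.

A \emph{dual optimal slack} is a pair of symmetric matrices $W_S\succeq0$, $W_N\ge0$ with
\[
g(Y)-p^*=\ip{W_S+W_N}Y\quad\text{for all }Y\in\LL.
\]
It is \emph{strictly complementary} if, for some $Y\in\FF^*$, we have $\nul W_S=\range Y$ and $\supp W_N$ is the complement of $\supp Y$. Such a slack reaches the minimal face in one step. Its \emph{margin} is the smallest number among the positive eigenvalues of $W_S$ and the positive entries of $W_N$.

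Sturm's theorem \cite{Sturm} states the following. If an affine space $\mathcal M$ meets the semidefinite cone $\mathbb S_+$ with singularity degree $d$, then $\dist(U,\mathcal M\cap\mathbb S_+)=O(\dist(U,\mathcal M)^{2^{-d}})$ for $U$ in a bounded subset of $\mathbb S_+$. We apply it to the matrices $Y\oplus\Diag(\vc Y)$, for which each step above gives the exposing vector $W_S\oplus\Diag(\vc W_N)$. Hence, if the optimal set has singularity degree $d$, there is a constant $K$ with
\begin{equation}\label{eq:sturm}
\dist(Y,\FF^*)\le K\,(g(Y)-p^*)^{2^{-d}}\quad\text{for all }Y\in\FF.
\end{equation}

\begin{remark}
The splitting matters. A nonnegative cost matrix with optimal value zero exposes a face of the unsplit DNN cone at once, but this tells us neither the range nor the support of the matrices in that face. The split form counts the steps needed to certify both.
\end{remark}

\subsection{Coherent configurations and WL refinement}\label{sec:wl}
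We colour two disjoint copies of $\{1,\dots,n\}^2$, writing $(i,j)$ for pairs in the first copy and $(a,b)$ for pairs in the second. Start with $\chi_0(i,j)=(A_{ij},I_{ij})$ and $\chi_0(a,b)=(B_{ab},I_{ab})$. In each copy, the next colour is the multiset
\[
\chi_{t+1}(i,j)=\{\!\{(\chi_t(i,k),\chi_t(k,j))\mid k=1,\dots,n\}\!\}.
\]
Diagonal and off-diagonal pairs never share a colour. So the term $k=i$ can be recognized, and $\chi_{t+1}$ refines $\chi_t$.

For a colour $c$ of $\chi_t$, let $M_c$ and $N_c$ be its zero-one indicator matrices in the two copies. Then $\sum_cM_c=\sum_cN_c=J$, and transposition permutes the pairs $(M_c,N_c)$. We call $\chi_t$ \emph{balanced} if $M_c$ and $N_c$ have the same number $n_c$ of ones, for every $c$. We call it \emph{stable} if $\chi_{t+1}$ induces the same partition of the union of the two copies. Let
\[
h=h(A,B)=\min\{t\mid \chi_t\text{ is stable or unbalanced}\}.
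\]
The matrices are \emph{WL-equivalent} if $\chi_h$ is balanced, and hence stable.

For a stable colouring, balanced or not, let $\CC$ be the linear span of the pairs $(M_c,N_c)$. It contains $(I,I)$, $(J,J)$ and $(A,B)$. It is closed under transposition, matrix products, Hadamard products and entrywise functions, all applied to both components. In the WL-equivalent case the $M_c$ form the \emph{coherent closure} of $A$, the coarsest coherent configuration whose span contains $A$. Moreover, $M_c\mapsto N_c$ then extends to an algebra isomorphism $\phi$ that preserves transposes.

D\"oring and Neuen \cite{DN} prove that refinement of a single graph on $n$ vertices stabilizes within $r=O(n)$ rounds. It follows that
\begin{equation}\label{eq:rounds}
h(A,B)\le r+1=O(n)\quad\text{for graphs }A,B.
\end{equation}
Indeed, if $\chi_{r+1}$ is balanced, then each of its classes meets the first copy. No class of $\chi_r$ splits there, so $\chi_r$ is stable.

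\section{Facial reduction for matching instances}\label{sec:one}

We show that a round of refinement corresponds to a \emph{linear} inequality with a conic certificate. Such inequalities can be composed without taking further FR steps.

\subsection{Certified inequalities}
For affine functions $g,g'$ of a symmetric matrix $Y$, write $g\cle g'$ if there are symmetric matrices $P\succeq0$ and $Q\ge0$ with
\[
g'(Y)-g(Y)=\ip{P+Q}Y\quad\text{for all }Y\in\LL.
\]
This relation is transitive, is preserved by nonnegative combinations, and implies $g\le g'$ on $\FF$. Write $g\equiv g'$ if both $g\cle g'$ and $g'\cle g$. The relation $\equiv$ is preserved by all linear combinations. Every gangster entry satisfies $Y_{ia,jb}\equiv0$, since $-Y_{ia,jb}=\ip GY-Y_{ia,jb}$ on $\LL$.

For $M,N\in\R^{n\times n}$, let $S_{M,N}\succeq0$ be the matrix of the quadratic form $\vc(X)\mapsto\|MX-XN\|^2$. Define a semidefinite and an entrywise version of the cost by
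\[
s_{M,N}(Y)=\ip{S_{M,N}}Y,\qquad e_{M,N}(Y)=\sum_{i,j,a,b}(M_{ij}-N_{ab})^2\,Y_{ia,jb}.
\]

\begin{lemma}\label{lem:three}
We have $e_{M,N}\cle f_{M,N}\equiv s_{M,N}$. Every $Y\in\FF$ satisfies
\begin{equation}\label{eq:block}
\sum_{a,b}Y_{ia,jb}=1\ \ \forall i,j,\qquad \sum_{i,j}Y_{ia,jb}=1\ \ \forall a,b,
\end{equation}
and the three functions agree on $\FF$.
\end{lemma}

\begin{proof}
Expanding the square gives
\[
s_{M,N}(Y)=\sum_{i,j,a}(M^TM)_{ij}Y_{ia,ja}+\sum_{i,a,b}(NN^T)_{ab}Y_{ia,ib}-2\ip{M\otimes N}Y.
\]
In the first two sums, the terms with $i\ne j$, respectively $a\ne b$, are gangster entries. On $\LL$ the other terms add up to $\|M\|^2+\|N\|^2$. Hence $s_{M,N}\equiv f_{M,N}$.

Next,
\begin{equation}\label{eq:diff}
f_{M,N}(Y)-e_{M,N}(Y)=\sum_{i,j}M_{ij}^2\Big(1-\sum_{a,b}Y_{ia,jb}\Big)+\sum_{a,b}N_{ab}^2\Big(1-\sum_{i,j}Y_{ia,jb}\Big).
\end{equation}
Let $r_i$ be the indicator vector of the indices $ia$, $a=1,\dots,n$. Then $r_i^TYr_i\equiv1$, and so
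\[
1-\sum_{a,b}Y_{ia,jb}=1-r_i^TYr_j\equiv\tfrac12(r_i-r_j)^TY(r_i-r_j)\sqsupseteq0.
\]
The same holds with facilities and locations exchanged. Thus $e_{M,N}\cle f_{M,N}$.

On $\FF$, the brackets in either sum of \eqref{eq:diff} are nonnegative and add up to $n^2-\ip JY=0$. So they all vanish.
\end{proof}

\subsection{One round of refinement}
Summing over the colours $c$ of $\chi_t$, define
\[
S_t=\sum_cS_{M_c,N_c},\qquad G_t=J-\sum_cM_c\otimes N_c,\qquad \sigma_t(Y)=\ip{S_t}Y,\qquad \mu_t(Y)=\ip{G_t}Y.
\]
Here $S_t\succeq0$, and $G_t$ is the symmetric zero-one matrix that marks the positions $(ia,jb)$ with $\chi_t(i,j)\ne\chi_t(a,b)$. Let $\gamma$ be the least nonzero value of $|A_{ij}-B_{ab}|$, with $\gamma=1$ if there is none. For graphs, $\gamma=1$.

\begin{lemma}\label{lem:round}
For all $t\ge0$,
\[
\gamma^2\mu_0\cle f_{A,B},\qquad \sigma_t\equiv2\mu_t,\qquad \mu_{t+1}\cle4n^2\mu_t.
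\]
\end{lemma}

\begin{proof}
We have $\gamma^2(G_0)_{ia,jb}\le(A_{ij}-B_{ab})^2+\gamma^2G_{ia,jb}$. Hence $\gamma^2\mu_0\cle e_{A,B}\cle f_{A,B}$.

By Lemma~\ref{lem:three}, $\sigma_t\equiv\sum_cf_{M_c,N_c}=2n^2-2\sum_c\ip{M_c\otimes N_c}Y$. On $\LL$ this equals $2\mu_t$.

For the last claim, note that $(M_cM_d)_{ij}$ is the multiplicity of $(c,d)$ in $\chi_{t+1}(i,j)$. If $\chi_{t+1}(i,j)\ne\chi_{t+1}(a,b)$, then $((M_cM_d)_{ij})_{c,d}$ and $((N_cN_d)_{ab})_{c,d}$ are distinct integer vectors with the same sum $n$. Their squared distance is at least $2$. With Lemma~\ref{lem:three}, this gives
\begin{equation}\label{eq:next}
2\mu_{t+1}\cle\sum_{c,d}e_{M_cM_d,\,N_cN_d}\cle\sum_{c,d}s_{M_cM_d,\,N_cN_d}.
\end{equation}
For $X\in\R^{n\times n}$ put $Z_c=M_cX-XN_c$. Then
\begin{equation}\label{eq:leibniz}
M_cM_dX-XN_cN_d=M_cZ_d+Z_cN_d.
\end{equation}
The matrices $\sum_cM_c^TM_c$ and $\sum_dN_dN_d^T$ have entries in $[0,n]$, and hence spectral norm at most $n^2$. Therefore
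\[
\sum_{c,d}\|M_cZ_d+Z_cN_d\|^2\le2\sum_{c,d}\|M_cZ_d\|^2+2\sum_{c,d}\|Z_cN_d\|^2\le4n^2\sum_c\|Z_c\|^2.
\]
Since $X$ is arbitrary, $\sum_{c,d}S_{M_cM_d,N_cN_d}\preceq4n^2S_t$. Now \eqref{eq:next} yields $2\mu_{t+1}\cle4n^2\sigma_t\equiv8n^2\mu_t$.
\end{proof}

The use of the Leibniz rule \eqref{eq:leibniz} is familiar from Dirichlet forms, see e.g.\ \cite{CS}. What allows us to iterate it is the relation $\sigma_t\equiv2\mu_t$, which moves a certificate from one cone to the other without taking a square root.

\subsection{The minimal face and the exposing vector}
Suppose that $A$ and $B$ are WL-equivalent. Using the colours of $\chi_h$, put
\[
\widehat Y=\sum_c\frac{M_c\otimes N_c}{n_c},\qquad \TT=\{\vc(X)\mid M_cX=XN_c\ \ \forall c\}=\nul S_h.
\]
For graphs, the feasibility of $\widehat Y$ is due to \cite{MRV}. We give a proof that also identifies its range.

\begin{lemma}\label{lem:centre}
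We have $\widehat Y\in\FF$, $f_{A,B}(\widehat Y)=0$ and $\range\widehat Y=\TT$. The positive eigenvalues of $S_h$ are at least $1/n$.
\end{lemma}

\begin{proof}
The matrix $\widehat Y$ is symmetric and nonnegative, and $\ip J{\widehat Y}=\sum_cn_c=n^2$. The other equations of $\LL$ hold because the colouring is balanced and separates the diagonal. Writing $A=\sum_c\alpha_cM_c$ and $B=\sum_c\alpha_cN_c$, we get $\ip{A\otimes B}{\widehat Y}=\sum_c\alpha_c^2n_c=\|A\|^2=\|B\|^2$. So $f_{A,B}(\widehat Y)=0$.

The matrices $E_c=M_c/\sqrt{n_c}$ form an orthonormal basis of the algebra spanned by the $M_c$. Put $F_c=\phi(E_c)$, so that $\widehat Y\vc(X)=\vc(\sum_cE_cXF_c^T)$. For $M$ in the algebra, let $m_{dc}=\ip{E_d}{ME_c}$. Then $ME_c=\sum_dm_{dc}E_d$ and $M^TE_d=\sum_cm_{dc}E_c$. Applying $\phi$ to the second identity and transposing gives $F_d^T\phi(M)=\sum_cm_{dc}F_c^T$. Hence
\[
M\sum_cE_cXF_c^T=\Big(\sum_dE_dXF_d^T\Big)\phi(M).
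\]
Thus $\range\widehat Y\subseteq\TT$, and by symmetry $\widehat Y$ vanishes on $\TT^\perp$.

The diagonal colours alone give $\sum_c\|E_c^TX\|^2\ge\|X\|^2/n$. If $\vc(X)\in\TT$, then $XF_c^T=E_c^TX$, and so
\[
\vc(X)^T\widehat Y\vc(X)=\sum_c\ip{E_c^TX}{XF_c^T}\ge\|X\|^2/n.
\]
Therefore $\widehat Y\succeq0$ and $\range\widehat Y=\TT$. If instead $\vc(X)\in\TT^\perp$, then $\sum_c\ip{E_c^TX}{XF_c^T}=0$, and so
\[
\vc(X)^TS_h\vc(X)\ge\sum_c\|E_c^TX-XF_c^T\|^2\ge\sum_c\|E_c^TX\|^2\ge\|X\|^2/n.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $A,B$ be real symmetric matrices of order $n$, and put $\theta=\gamma^2(4n^2)^{-h}$.
\begin{enumerate}
\item If $A$ and $B$ are not WL-equivalent, then $p^*(A,B)\ge\theta$.
\item If they are WL-equivalent, then $p^*(A,B)=0$, and there is a strictly complementary dual optimal slack, of margin at least $\theta/(4n)$, with
\[
\nul W_S=\TT,\qquad \supp W_N=\{(ia,jb)\mid\chi_h(i,j)\ne\chi_h(a,b)\}.
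\]
In particular, the optimal set has singularity degree one, and \eqref{eq:sturm} holds with exponent $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:chain}
\theta\mu_h\cle f_{A,B}.
\end{equation}
Suppose that $\chi_h$ is unbalanced. Then some $M_c$ has more ones than $N_c$. Let $Y\in\FF$. By \eqref{eq:block}, the entries $Y_{ia,jb}$ with $\chi_h(i,j)=c$ add up to $\|M_c\|^2$. Those that also have $\chi_h(a,b)=c$ add up to at most $\|N_c\|^2$. Hence $\mu_h(Y)\ge1$, which proves the first part.

Suppose now that $\chi_h$ is balanced. By \eqref{eq:chain} and Lemma~\ref{lem:centre}, the optimal value is zero and $\widehat Y$ is optimal. Since $\theta\mu_h\equiv\frac\theta4\sigma_h+\frac\theta2\mu_h$, relation \eqref{eq:chain} provides $P\succeq0$ and $Q\ge0$ such that
\[
W_S=\tfrac\theta4S_h+P,\qquad W_N=\tfrac\theta2G_h+Q
\]
is a dual optimal slack. Evaluating at $\widehat Y$ gives $W_S\widehat Y=0$ and $W_N\circ\widehat Y=0$. Therefore
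\[
\range\widehat Y\subseteq\nul W_S\subseteq\nul S_h=\range\widehat Y.
\]
Likewise, $\supp W_N$ avoids $\supp\widehat Y$ and contains its complement, which is $\supp G_h$. So the slack is strictly complementary. The bound on the margin follows from Lemma~\ref{lem:centre}.
\end{proof}

\begin{remark}
For $B=A$, the exposing vector contains the input for SR twice. The zeros of $W_N$ tell us which pairs lie in the same class of the coherent closure, and the null space of $W_S$ is the commutant of that closure.

If $A=B=0$, then $\FF^*=\FF$, $h=0$, $G_0=G$, and $S_0$ is the matrix $W$ in \eqref{eq:W}. So the facial reduction for the QAP in \cite{HSW} is the case of the trivial configuration.

After both reductions only one point remains. Indeed, if $\sum_{c,d}y_{cd}\,M_c\otimes N_d$ is optimal, then complementarity gives $y_{cd}=0$ for $c\ne d$, and \eqref{eq:block} gives $y_{cc}=1/n_c$.
\end{remark}

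Sufficient conditions for exactness of the relaxation are given in \cite{Ling,ChenSoh}. Near a noiseless instance we obtain a condition that is also necessary.

\begin{corollary}
Let $B=X^TAX$ for a permutation matrix $X$. The lift of $X$ is the unique optimal solution for all data in a neighbourhood of $(A,B)$ if, and only if, the coherent closure of $A$ has $n^2$ classes.
\end{corollary}

\begin{proof}
The lift has cost zero, so $A$ and $B$ are WL-equivalent. If some $n_c>1$, then $\widehat Y$ is an optimal solution with a fractional entry.

Otherwise $\widehat Y$ is a zero-one matrix with $n^2$ ones. Its support contains that of the lift, so the two are equal. Let $Y\in\FF$. Its entries lie in $[0,1]$ by \eqref{eq:block} and add up to $n^2$. So its entrywise $\ell_1$-distance from $\widehat Y$ is $2\mu_h(Y)\le2f_{A,B}(Y)/\theta$. Hence $\widehat Y$ is the unique minimizer of $f_{A',B'}$ whenever all entries of $A'\otimes B'-A\otimes B$ have absolute value less than $\theta/4$.
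\end{proof}

\section{Conditioning of matching instances}\label{sec:cond}

The constant $\theta$ decays exponentially with the number of rounds. We now show that exponential decay cannot be avoided. Let $\delta_n$ be the least positive value of $p^*(A,B)$ over graphs on $n$ vertices. Let $\nu_n$ be the minimum, over WL-equivalent pairs of such graphs, of the supremum of the margins of strictly complementary slacks.

\begin{theorem}\label{thm:cond}
There are constants $c_1,c_2>0$ such that, for all large $n$,
\[
n^{-c_1n}\le\delta_n\le2^{-c_2n},\qquad n^{-c_1n}\le\nu_n\le2^{-c_2n}.
\]
\end{theorem}

We encode parity equations by graphs, following Cai, F\"urer and Immerman \cite{CFI}. As in \cite{AMRSSV}, the magic square of Mermin and Peres \cite{Mermin} supplies feasible points. Here each square acts as a one-way gate, in the spirit of \cite{Grohe}. Refinement passes through the gates in one direction, while the cost of a feasible point shrinks by a factor $3/4$ per gate in the other. A similar decay occurs in the semidefinite gaps for Horn formulas in \cite{GZ}.

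\subsection{The graphs}
Fix $k\ge1$. Take variables $x_{i,\ell}$ over $\mathbb F_2$, for $0\le i\le k$ and $\ell=1,2$, and write $z=x_{k,1}$. For each $i\ge1$ and each $\ell$, the \emph{gate} $(i,\ell)$ is a $3\times3$ array $(m_{rs})$ with
\[
m_{11}=x_{i-1,1},\qquad m_{12}=x_{i-1,2},
\]
and seven new variables. It has six homogeneous equations. Each row sums to zero, the first two columns sum to zero, and $m_{13}+m_{23}+m_{33}+x_{i,\ell}=0$.

We form disjoint sets of vertices, called \emph{cells}, each of which is a vector space over $\mathbb F_2$:
\begin{itemize}
\item for each variable $x$, the cell $\Gamma_x$ of its two assignments;
\item for each equation $\varepsilon$, the cell $\Gamma_\varepsilon$ of the satisfying assignments to its variables;
\item a cell $\Gamma_\rho$ with a single vertex $\rho$ and no variables.
\end{itemize}
Join $u\in\Gamma_\varepsilon$ to $u'\in\Gamma_x$ if $x$ occurs in $\varepsilon$ and $u_x=u'_x$. Join $\rho$ to the zero vertices of the cells of $x_{0,1}$ and $x_{0,2}$. Next add a path with one vertex for each of the $28k+3$ cells, and join each path vertex to its whole cell. Attach one leaf to every path vertex, and a second leaf to the first one. These leaves are the only vertices of degree one.

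Call this graph $A_0$. It has $144k+12$ vertices. The graph $A$ has one more edge, from $\rho$ to $0\in\Gamma_z$. The graph $B$ has instead the edge from $\rho$ to $1\in\Gamma_z$.

\begin{lemma}\label{lem:wl}
The graphs $A$ and $B$ are not WL-equivalent. If $u,v$ are the two vertices of $\Gamma_z$, then $Y_{uv,uv}=0$ for every optimal solution $Y$ of the instance $(A_0,A_0)$.
\end{lemma}

\begin{proof}
Let $\CC$ be the span of the stable colouring of either pair of graphs. Call a matrix $M$ \emph{definable} if $(M,M)\in\CC$, and call a vertex set definable if its diagonal indicator matrix is. We use the closure properties of Section~\ref{sec:wl}.

The set of leaves is definable by degree. Counting neighbours among the leaves defines the path and its first vertex. Taking neighbours then defines each path vertex in turn, and each cell. So the block of $J$ between any two cells is definable. The same holds for the block of the adjacency matrix, except possibly between $\Gamma_\rho$ and $\Gamma_z$.

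For a linear functional $\lambda$ on a cell $\Gamma$, let $\psi_{\Gamma,\lambda}$ be the vector with entries $(-1)^{\lambda(w)}$ for $w\in\Gamma$, and zeros elsewhere. Write $(\Gamma,\lambda)\sim(\Gamma',\lambda')$ if $\psi_{\Gamma,\lambda}\psi_{\Gamma',\lambda'}^T$ is definable. Transposes and matrix products show that $\sim$ is symmetric and transitive. Hadamard products show that two relations between the same ordered pair of cells can be added.

The blocks of $J$ give $(\Gamma,0)\sim(\Gamma',0)$. If $x$ occurs in $\varepsilon$, the corresponding adjacency block is
\[
\tfrac12\big(\psi_{\Gamma_\varepsilon,0}\psi_{\Gamma_x,0}^T+\psi_{\Gamma_\varepsilon,x}\psi_{\Gamma_x,x}^T\big),
\]
and so $(\Gamma_\varepsilon,x)\sim(\Gamma_x,x)$. We may therefore omit the cell when the functional is zero or a single variable. The edges at $\rho$ give $x_{0,1}\sim0$ and $x_{0,2}\sim0$.

Suppose that $m_{11}\sim0$ and $m_{12}\sim0$ in gate $(i,\ell)$. Adding these in the cell of row~1 gives $m_{13}\sim0$. For $s=1,2$, adding $m_{1s}\sim0$ and $m_{2s}\sim m_{2s}$ in the cell of column $s$ gives $m_{3s}\sim m_{2s}$. Adding these two relations between the cells of rows 3 and 2 gives $m_{33}\sim m_{23}$. Finally, adding $m_{13}\sim0$, $m_{23}\sim m_{23}$ and $m_{33}\sim m_{23}$ in the cell of column~3 gives $x_{i,\ell}\sim0$.

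By induction $z\sim0$, that is, $R=\psi_{\Gamma_\rho,0}\psi_{\Gamma_z,z}^T$ is definable. For the pair $(A,B)$, the adjacency block between $\Gamma_\rho$ and $\Gamma_z$ also gives $(R,-R)\in\CC$. Hence $(R,0)\in\CC$, and some colour occurs in the first copy only. For the pair $(A_0,A_0)$, the definable matrix $I\circ(JR)$ shows that $(u,u)$ and $(v,v)$ have different colours. The claim then follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{A feasible point of small cost}

\begin{lemma}\label{lem:point}
There is $Y\in\FF$ with
\[
f_{A,B}(Y)=f_{A_0,A_0}(Y)=4\,(3/4)^{k-1},
\]
and with $Y_{uv,uv}=1$ for the two vertices $u,v$ of $\Gamma_z$.
\end{lemma}

\begin{proof}
Let $\Omega=(\mathbb F_2^2)^k$, with elements $\omega=(\omega_0,\dots,\omega_{k-1})$. Define $\xi_i:\Omega\to\mathbb F_2^2$ by $\xi_k=(1,1)$ and, for $i<k$,
\[
\xi_i(\omega)=\begin{cases}\omega_i&\text{if }\xi_{i+1}(\omega)\ne0,\\ 0&\text{otherwise.}\end{cases}
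\]
Write $\xi_{i,\ell}$ for its coordinates. The fraction of $\Omega$ on which $\xi_{0,\ell}=1$ is $\pi=\frac12(3/4)^{k-1}$.

We first assign to each variable $x$ a real symmetric involution $O_x$ on $\R^\Omega$, so that the operators in each equation commute and have product $I$. To $x_{i,\ell}$ we assign the diagonal matrix with entries $(-1)^{\xi_{i,\ell}(\omega)}$. In particular, $O_z=-I$. The new variables of gate $(i,\ell)$ are defined separately on the two coordinate subspaces where $\xi_{i,\ell}$ is constant.

Where $\xi_{i,\ell}=0$, let $O,O'$ be the restrictions of the operators for $m_{11},m_{12}$. Use $(O,O',OO')$ for rows 1 and 3, and $(I,I,I)$ for row 2.

The set where $\xi_{i,\ell}=1$ is invariant under changes of $\omega_{i-1}$, and $\xi_{i-1}=\omega_{i-1}$ on it. So its coordinate subspace has a tensor factor $\R^2\otimes\R^2$ indexed by $\omega_{i-1}$. On this factor use the array
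\[
\begin{matrix}
\sZ\otimes I& I\otimes\sZ&\sZ\otimes\sZ\\
I\otimes\sX&\sX\otimes I&\sX\otimes\sX\\
\sZ\otimes\sX&\sX\otimes\sZ&\sZ\sX\otimes\sX\sZ
\end{matrix}
\qquad\text{where}\quad
\sX=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad \sZ=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\]
Its first two entries agree with the operators already assigned. The entries in each row and column commute. Their product is $I$, except in column 3, where it is $-I$. Since $x_{i,\ell}$ acts as $-I$ here, all six equations hold.

For a cell $\Gamma$ and $w\in\Gamma$, put
\[
P_{\Gamma,w}=\prod_x\tfrac12\big(I+(-1)^{w_x}O_x\big),
\]
where $x$ runs over the variables of the cell. For fixed $\Gamma$ these are mutually orthogonal projections. They add up to $I$, because the same product is zero for an assignment that violates the equation. Regard every remaining vertex as a one-point cell without variables. For vertices $u,v$, put $P_{uv}=P_{\Gamma,u+v}$ if both lie in a cell $\Gamma$, and $P_{uv}=0$ otherwise. Define
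\[
Y_{uv,u'v'}=\trace(P_{uv}P_{u'v'})/|\Omega|.
\]
This is a Gram matrix of positive semidefinite matrices, so $Y\succeq0$ and $Y\ge0$. Each row and column of the array $(P_{uv})$ consists of mutually orthogonal projections with sum $I$. Hence $Y\in\LL$. Since $O_z=-I$, we have $P_{uv}=I$ and $P_{uu}=0$ for distinct $u,v\in\Gamma_z$.

By Lemma~\ref{lem:three}, we may evaluate the cost in its entrywise form. A pair of cells whose adjacency block is constant contributes nothing. For a pair $\Gamma_\varepsilon,\Gamma_x$ with $x$ in $\varepsilon$, a nonzero entry $Y_{uv,u'v'}$ requires $u_x+v_x=u'_x+v'_x$, and then adjacency is preserved. The pair $\Gamma_\rho,\Gamma_z$ contributes nothing in either instance, because the two vertices of $\Gamma_z$ are exchanged.

There remain the pairs formed by $\Gamma_\rho$ and the cell of $x_{0,\ell}$. For each $\ell$ there are four mismatched entries, from two vertices and two orders, and each equals $\pi$. The total cost is $8\pi$.
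\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
The lower bounds follow from Theorem~\ref{thm:main} and \eqref{eq:rounds}.

For the upper bounds, take $k=\lfloor(n-12)/144\rfloor$ and add isolated vertices to reach order $n$. This affects neither lemma. Together with Theorem~\ref{thm:main}, they give $0<p^*(A,B)\le4(3/4)^{k-1}$.

Now let $(W_S,W_N)$ be any strictly complementary slack for $(A_0,A_0)$, and let $Y,u,v$ be as in Lemma~\ref{lem:point}. By Lemma~\ref{lem:wl}, the entry $(W_N)_{uv,uv}$ is positive. Since $Y_{uv,uv}=1$, this entry is at most $\ip{W_S+W_N}Y=4(3/4)^{k-1}$.
\end{proof}

\begin{remark}
The instance $(A_0,A_0)$ has zero-one data and singularity degree one, yet it has a feasible point of exponentially small cost at distance at least one from the optimal set.

The preprint \cite{DN} is used only for the lower bounds in Theorem~\ref{thm:cond}. With \cite{LPS} in its place, they become $n^{-O(n\log n)}$.
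\end{remark}

\section{Singularity degree for the general QAP}\label{sec:general}

On $\FF$, the matching objective equals $e_{A,B}$, which has nonnegative coefficients. One might expect Theorem~\ref{thm:main} to extend to every nonnegative cost with optimal value zero. We show that it fails for the standard QAP objective with a linear term,
\[
g(Y)=\ip{A\otimes B}Y+\sum_{i,a}C_{ia}Y_{ia,ia}.
\]
The mechanism is repeated squaring, as in the examples of \cite{Sturm,RW}. Here we produce it using only forbidden assignments and forbidden pairs.

\begin{theorem}\label{thm:general}
Let $m\ge3$ and $n=4(m+1)$. There are graphs $A,B$ and a zero-one matrix $C$, all of order $n$, such that $\min_{\FF}g=0$ is attained at the lift of a permutation, and the following holds. For every $\tau\in(0,\frac12]$ there is $Y\in\FF$ with
\[
g(Y)\le\tau^{2^{m-2}},\qquad \dist(Y,\FF^*)\ge\frac\tau{8n}.
\]
Consequently, the optimal set has singularity degree at least $m-2=n/4-3$.
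\end{theorem}

\subsection{The instance and its optimal set}
Index both facilities and locations by pairs $(i,s)$, with \emph{position} $i\in\{0,\dots,m\}$ and \emph{letter} $s\in\mathbb Z_4$. The graph $A$ is the clique on the facilities $(i,0)$, with all other facilities isolated. The entry of $C$ is one when the facility and the location have different positions. The edges of $B$ are the following \emph{forbidden pairs}:
\begin{itemize}
\item[(F1)] $\{(i-1,s),(i,s')\}$ for $1\le i\le m$, whenever exactly one of $s=1$ and $s'\in\{2,3\}$ holds, except that $s=s'=2$ is allowed for $i\ge2$;
\item[(F2)] $\{(i-2,1),(i,2)\}$ for $2\le i\le m$.
\end{itemize}
The identity permutation has cost zero. For $Y\in\FF$, let $Z(Y)$ be the principal submatrix of order $n$ whose index $(i,s)$ stands for facility $(i,0)$ at location $(i,s)$. Put $\beta_i(Y)=Z(Y)_{(i-1,2),(i,2)}$.

\begin{lemma}\label{lem:beta}
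If $Y\in\FF^*$, then $\beta_i(Y)=0$ for $1\le i\le m$.
\end{lemma}

\begin{proof}
Since $g(Y)=0$, the rows of $Y$ penalized by $C$ vanish, and $Z=Z(Y)$ vanishes on the forbidden pairs. Partition $Z$ into blocks by position. The diagonal blocks are diagonal, and every block has sum one by \eqref{eq:block}.

Let $v_{i,s}$ be vectors with Gram matrix $Z$. The sums $\sum_sv_{i,s}$ are unit vectors with pairwise inner products one, so they coincide. Hence $\sum_{s'}Z_{(i,s),(j,s')}=\|v_{i,s}\|^2$ for all $i,j,s$. Expanding, we obtain
\[
\|v_{i-1,1}-v_{i,2}-v_{i,3}\|^2=\sum_{s,s'}\big(\mathbf 1_{s=1}-\mathbf 1_{s'\in\{2,3\}}\big)^2Z_{(i-1,s),(i,s')}=\beta_i,
\]
where the last equality follows from (F1). Also $\beta_1=0$ by (F1). If $\beta_{i-1}=0$, then $v_{i-2,1}=v_{i-1,2}+v_{i-1,3}$. Nonnegativity and (F2) now give
\[
0\le\beta_i\le\ip{v_{i-1,2}+v_{i-1,3}}{v_{i,2}}=\ip{v_{i-2,1}}{v_{i,2}}=0.\qedhere
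\]
\end{proof}

\subsection{Nearly optimal points}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $u_{i,s}$ be the unit vectors of $\R^n$. We identify a word $(s_0,\dots,s_m)$ with the vector $\sum_iu_{i,s_i}$, and we write $[v]=vv^T$. We use the following words, in which all unspecified letters are $0$:
\begin{itemize}
\item $o$ is the zero word;
\item $d_i$ has letters $1,2$ and $d_i'$ has letters $1,3$ in positions $i-1,i$, for $1\le i\le m$;
\item $w_i$ has letters $1,2,2$ in positions $i-2,i-1,i$, for $2\le i\le m$.
\end{itemize}
The words $o,d_i,d_i'$ contain no forbidden pair. The word $w_i$ contains exactly one, namely $\{(i-2,1),(i,2)\}$. For $3\le i\le m$ put
\[
y_i=u_{i-2,1}-u_{i-2,0}=d_{i-1}+d_{i-2}-w_{i-1}-o,\qquad y_i'=u_{i,3}-u_{i,2}=d_i'-d_i.
\]
Let $\eta_i=\tau^{2^{m-i}}/16$ for $2\le i\le m$. Then $16\eta_i^2=\eta_{i-1}$ and $\sum_i\eta_i\le1/16$. Define $Z$ by
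\begin{equation}\label{eq:Z}
\kappa Z=[o]+\sum_{i=1}^m\big([d_i]+[d_i']\big)+\sum_{i=2}^m\eta_i[w_i]+\sum_{i=3}^m\eta_i\big(y_i(y_i')^T+y_i'y_i^T\big),
\end{equation}
where $\kappa=1+2m+\sum_i\eta_i\le n/2$. The last sum affects only off-diagonal blocks and does not change their sums. So the diagonal blocks of $Z$ are diagonal, and every block has sum one.

Up to symmetry, the $i$th term of the last sum has two negative entries, both equal to $-\eta_i$. The one at $((i-2,0),(i,3))$ is dominated by the entry of $[d_i']$. The one at $((i-2,1),(i,2))$ cancels the forbidden entry of $\eta_i[w_i]$. The positive entries of the term are not forbidden. Thus $Z\ge0$, and only the forbidden pair of $w_2$ survives, so that $\ip BZ=2\eta_2/\kappa$.

To see that $Z\succeq0$, we use $[\frac12y_i'+2\eta_iy_i]\succeq0$ and the inequality $[v_1+\dots+v_r]\preceq r([v_1]+\dots+[v_r])$. They give
\begin{align*}
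\eta_i\big(y_i(y_i')^T+y_i'y_i^T\big)&\succeq-\tfrac14[y_i']-4\eta_i^2[y_i]\\
&\succeq-\tfrac12\big([d_i]+[d_i']\big)-\eta_{i-1}\big([d_{i-1}]+[d_{i-2}]+[w_{i-1}]+[o]\big).
\end{align*}
After substitution in \eqref{eq:Z}, each $[w_i]$ has a nonnegative coefficient. Each of $[o]$, $[d_i]$, $[d_i']$ has coefficient at least $\frac12-\frac1{16}$. Hence $Z\succeq0$.

We lift $Z$ by cyclic shifts. Let $R$ be the zero-one $n^2\times n$ matrix whose column $(i,s)$ marks the assignments of facility $(i,r)$ to location $(i,r+s)$, for $r\in\mathbb Z_4$. Put $Y=RZR^T$. Then $Y\succeq0$, $Y\ge0$ and $Z(Y)=Z$. The diagonal blocks of $Z$ are diagonal with trace one, so the gangster and diagonal equations hold. Also $\ip JY=16(m+1)^2=n^2$. Thus $Y\in\FF$, and
\[
g(Y)=\ip BZ=\frac{2\eta_2}\kappa\le\tau^{2^{m-2}},\qquad \beta_m(Y)=\frac{\eta_m}\kappa\ge\frac\tau{8n}.
\]
Lemma~\ref{lem:beta} gives the bound on the distance. If the singularity degree is $d$, then \eqref{eq:sturm} yields $\tau=O(\tau^{2^{m-2-d}})$ as $\tau\to0$. Hence $d\ge m-2$.
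\end{proof}

\section{Conclusion}\label{sec:concl}

For matching instances of value zero, one FR step on the DNN relaxation exposes the coherent closure of the data. The known exposing vector for the QAP is the simplest case of this construction. The number of WL rounds affects the constant in the error bound, but the exponent $1/2$ is always valid. For general QAP instances with zero-one data, the exponent itself can be exponentially small.

Two quantitative questions remain open. The bounds on $\log(1/\delta_n)$ and $\log(1/\nu_n)$ in Theorem~\ref{thm:cond} differ by a factor $\log n$. Also, we do not know whether the largest singularity degree of an optimal set is of order $n$ or can be as large as order $n^2$.

\end{document}
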